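\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{hypothesis}{Standing assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\md}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vf}{\varphi}
\newcommand{\minev}{\lambda_{*}}
\newcommand{\svbset}{\mathfrak{S}}
\newcommand{\Sym}{\mathcal{S}}

\begin{document}

\title{\bf A short proof of Du's solvability condition\\ for an indefinite Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
K.~Du gave a sufficient condition, in terms of a scalar linear ODE, for solvability of the indefinite Riccati equation of stochastic linear-quadratic control. It applies to deterministic data with a positive definite terminal weight and an invertible control coefficient in the noise. We prove his theorem, under its original hypotheses, directly from the Picard--Lindel\"of theorem. Truncating eigenvalues makes the equation globally Lipschitz, and two pointwise inequalities show that the truncation never acts. The same argument gives his theorem on convexity and monotonicity of the set of solvable cost weights.
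\bigskip

\noindent {\bf Key words.} indefinite Riccati equation, LQ problem, solvable set, subsolution, spectral truncation
\bigskip

\noindent {\bf MSC 2020 Subject Classification.} 34A12, 49N10, 93E20
\end{abstract}

\section{Introduction}

This note is about the existence, on a given interval $[0,T]$, of a solution $P$ to the matrix Riccati equation
\begin{subequations}\label{ric}
\begin{equation}\label{ric-a}
\begin{aligned}
& \dot{P} + A^\top P + P A + C^\top P C + Q \\
& \quad = (PB + C^\top P D) (R + D^\top P D)^{-1}(PB + C^\top P D)^{\top},
\qquad P(T)=G,
\end{aligned}
\end{equation}
that respects the constraint
\begin{equation}\label{ric-b}
R + D^\top P D > 0 \quad \text{on } [0,T].
\end{equation}
\end{subequations}
We write $\Sym^d$ for the space of symmetric $d\times d$ matrices, ordered as quadratic forms. The Frobenius norm is denoted by $|\cdot|$ and the least eigenvalue by $\minev(\cdot)$. The hypotheses on the data are those of \cite{Du13}.

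\begin{hypothesis}
The functions $A,B,C\colon[0,T]\to\R^{d\times d}$ and $Q\colon[0,T]\to\Sym^d$ are bounded and measurable. The functions $D\colon[0,T]\to\R^{d\times d}$ and $R\colon[0,T]\to\Sym^d$ are continuous, and $G\in\Sym^d$.
\end{hypothesis}

Solutions are absolutely continuous and $\Sym^d$-valued. Differential equations and differential inequalities are understood almost everywhere.

Equation \eqref{ric} comes from the linear-quadratic (LQ) problem of minimizing
\begin{subequations}\label{lq}
\begin{equation}
J(u)=\E\biggl\{\int_0^T (u^\top Ru+x^\top Qx)\,\md t+x(T)^\top Gx(T)\biggr\}
\end{equation}
along the trajectories of
\begin{equation}
\md x=(Ax+Bu)\,\md t+(Cx+Du)\,\md w_t,\qquad x(0)=x_0,
\end{equation}
\end{subequations}
where $w$ is a scalar Wiener process. A solution of \eqref{ric} provides an optimal feedback for \eqref{lq}; see \cite[Chapter~6]{YZ99}. Our proofs do not use this connection.

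The definite case $R>0$, $Q\ge0$, $G\ge0$ is classical, and its textbook proof is by Bellman's quasi-linearization (see \cite{Won68,YZ99}). Chen, Li and Zhou \cite{CLZ98} began the study of indefinite $R$, for which a solution need not exist. Ait Rami, Chen, Moore and Zhou \cite{ACMZ01} characterized solvability by a linear matrix inequality. The following explicit condition is the main theorem of Du \cite{Du13}.

\begin{theorem}[{\cite[Theorem 1.1]{Du13}}]\label{thm:main}
Suppose that $D(t)$ is invertible for every $t$ and that $G>0$. Fix $\alpha\in(0,1)$ and put
\[
\lambda_\alpha=\minev\bigl(A^\top+A+C^\top C-(1-\alpha)^{-1}(B+C^\top D)(D^\top D)^{-1}(B+C^\top D)^\top\bigr).
\]
Assume that the solution of
\begin{equation}\label{phi}
\dot\vf_\alpha+\lambda_\alpha\vf_\alpha+\alpha\minev(Q)=0,\qquad \vf_\alpha(T)=\alpha\minev(G),
\end{equation}
satisfies $\vf_\alpha>0$ and $R\ge-\vf_\alpha D^\top D$ on $[0,T]$. Then \eqref{ric} has exactly one solution on $[0,T]$.
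\end{theorem}

Du reduces the extreme case $R=-\vf_\alpha D^\top D$ to the definite case. He then passes to larger $R$ by a monotonicity theorem, which he proves by a further quasi-linearization. His later paper \cite{Du15} observes that $\alpha^{-1}\vf_\alpha I$ is a subsolution, and passes from subsolutions to solutions, for random data, through a forward-backward stochastic system.

For deterministic data we know two shorter routes from a subsolution to a solution. The first subtracts the subsolution and quotes the definite case (compare \cite{HY14}), so the existence proof stays inside the quoted theorem. The second bounds a maximal local solution from both sides by comparison theorems such as those of \cite{FH04,DFHM04}, and then continues it to $[0,T]$. Written out in full, both routes linearize the equation along a feedback. Both also use the positivity theorem for the Lyapunov equation $\dot P+A^\top P+PA+C^\top PC+Q=0$, which needs its own proof, usually by It\^o's formula or by iteration.

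The proof given here uses no feedback linearization, Lyapunov equation, monotone sequence or continuation argument, and it does not assume the definite case. We truncate the eigenvalues of the difference between the unknown and the subsolution. The truncated equation is globally Lipschitz, so it has a solution on all of $[0,T]$. One integration shows that the upper cutoff is never exceeded, and the sign of the derivative of the least eigenvalue shows that the lower cutoff is never crossed. From the theory of differential equations we use only existence and uniqueness for a Lipschitz right-hand side.

The theorems proved here are known, and the devices we combine are classical. Truncation is standard in the method of sub- and supersolutions; for its use on scalar Riccati equations see \cite{HZ05}. Testing a matrix equation on null vectors belongs to the theory of flow-invariant sets (see Redheffer \cite{Red75}) and to Hamilton's maximum principle \cite{Ham82}. Differentiating a minimum at a minimizer is done as in \cite{Ham86}. Our contribution is the short self-contained proof that results from putting them together.

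In Section~2 we state the subsolution criterion and deduce from it both Theorem~\ref{thm:main} and the monotonicity theorem of \cite{Du13}. Section~3 proves the criterion, and Section~4 gives two examples.

\section{Main results}

For $X\in\Sym^d$ with $R+D^\top XD>0$, define $F(X)=F(t,X)$ by
\begin{align*}
F(X)={}&A^\top X+XA+C^\top XC+Q\\
&-(XB+C^\top XD)(R+D^\top XD)^{-1}(XB+C^\top XD)^\top .
\end{align*}
The differential equation in \eqref{ric-a} is then $\dot P+F(P)=0$. For every $x\in\R^d$ we have the familiar formula
\begin{equation}\label{min}
\begin{aligned}
x^\top F(X)x=\min_{u\in\R^d}\bigl\{&2(Xx)^\top(Ax+Bu)+(Cx+Du)^\top X(Cx+Du)\\
&+x^\top Qx+u^\top Ru\bigr\}.
\end{aligned}
\end{equation}
Indeed, the terms containing $u$ are $u^\top Mu+2v^\top u$, where $M=R+D^\top XD>0$ and $v=(XB+C^\top XD)^\top x$. Their minimum is $-v^\top M^{-1}v$.

\begin{definition}[cf.~\cite{Du13,Du15}]
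A \emph{subsolution} of \eqref{ric} is a Lipschitz function $L\colon[0,T]\to\Sym^d$ such that
\[
R+D^\top LD>0\ \text{ on }[0,T],\qquad \dot L+F(L)\ge0,\qquad L(T)\le G.
\]
For fixed $(A,B,C,D)$, the \emph{solvable set} $\svbset$ consists of the weights $(R,Q,G)$ for which \eqref{ric} has a solution.
\end{definition}

Both theorems follow from the next criterion. Its statement goes back to \cite{ACMZ01} (see also \cite[Section~3]{Du15}), and we prove it from scratch in Section~3.

\begin{proposition}\label{prop}
If \eqref{ric} has a subsolution $L$, then it has exactly one solution $P$, and $P\ge L$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\psi=\vf_\alpha/\alpha$. This function is Lipschitz, because \eqref{phi} has bounded coefficients. Moreover, $\psi(T)I=\minev(G)I\le G$ and
\[
R+\psi D^\top D\ge(1-\alpha)\psi D^\top D>0 .
\]
Since inversion reverses the order of positive definite matrices,
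\begin{align*}
F(\psi I)&=\psi(A^\top+A+C^\top C)+Q-\psi^2(B+C^\top D)(R+\psi D^\top D)^{-1}(B+C^\top D)^\top\\
&\ge\bigl(\lambda_\alpha\psi+\minev(Q)\bigr)I=-\dot\psi I .
\end{align*}
So $\psi I$ is a subsolution, and Proposition~\ref{prop} applies.
\end{proof}

We have not needed the other main result of \cite{Du13}, but it follows as quickly. A solution has bounded derivative by \eqref{ric} and continuity. It is therefore a subsolution, and hence the only solution. We denote it by $P(R,Q,G)$.

\begin{theorem}[{\cite[Theorem 2.2]{Du13}}]\label{thm:cone}
The set $\svbset$ is a nonempty convex cone, and $(0,0,0)\notin\svbset$. For $W=(R,Q,G)\in\svbset$ and weights $\bar W=(\bar R,\bar Q,\bar G)$, the following hold.

{\rm(a)} If $\lambda>0$, then $\lambda W\in\svbset$ and $P(\lambda W)=\lambda P(W)$.

{\rm(b)} If $\bar W\in\svbset$, then $W+\bar W\in\svbset$ and $P(W+\bar W)\ge P(W)+P(\bar W)$.

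{\rm(c)} If $\bar R\ge R$, $\bar Q\ge Q$ and $\bar G\ge G$, then $\bar W\in\svbset$ and $P(\bar W)\ge P(W)$.
\end{theorem}

\begin{proof}
The weights $(I,0,0)$ have the solution $0$, while $(0,0,0)$ violates \eqref{ric-b} at $t=T$. Multiplying \eqref{ric} by $\lambda$ gives (a).

The matrix $R+D^\top XD$ and the expression in braces in \eqref{min} are linear in $(X,R,Q)$ and nondecreasing in $(R,Q)$. A minimum of a sum is at least the sum of the minima, so in case (b) the function $P(W)+P(\bar W)$ is a subsolution for $W+\bar W$. By monotonicity, in case (c) the function $P(W)$ is a subsolution for $\bar W$. Proposition~\ref{prop} now gives (b) and (c), and convexity follows from (a) and (b).
\end{proof}

\section{Spectral truncation}

We begin with two Lipschitz properties. First, for any $N,\delta>0$, the map $F(t,\cdot)$ is bounded and Lipschitz, uniformly in $t$, on the set
\begin{equation}\label{set}
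\{X\in\Sym^d:\ |X|\le N,\ \ R(t)+D(t)^\top XD(t)\ge\delta I\}.
\end{equation}
This follows from the identity $M_1^{-1}-M_2^{-1}=M_1^{-1}(M_2-M_1)M_2^{-1}$.

Second, for $k>0$ and $X\in\Sym^d$, let $[X]_k$ be the matrix obtained by keeping the eigenvectors of $X$ and moving each eigenvalue to the nearest point of $[0,k]$. Then
\begin{equation}\label{clip}
0\le[X]_k\le kI,\qquad \bigl|[X]_k-[Y]_k\bigr|\le|X-Y| .
\end{equation}
To see the second inequality, take orthonormal eigenbases with $Xx_i=a_ix_i$ and $Yy_j=b_jy_j$. Then $|X-Y|^2=\sum_{i,j}(a_i-b_j)^2(x_i^\top y_j)^2$, and truncation increases none of the numbers $|a_i-b_j|$.

\begin{proof}[Proof of Proposition~\ref{prop}]
By continuity, any two solutions stay in the sets \eqref{set} for some common $N$ and $\delta$. They therefore coincide, by Gronwall's inequality.

For existence, note that $R+D^\top LD\ge\delta I$ on $[0,T]$ for some $\delta>0$. Hence
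\[
f(t,Y):=\dot L(t)+F\bigl(t,L(t)+Y\bigr)
\]
is defined for all $Y\ge0$. Discarding the last term of $F$, which is nonpositive, leaves an affine function of $Y$ with bounded coefficients. So there is a constant $c>0$ such that
\begin{equation}\label{up}
f(t,Y)\le ckI\qquad\text{if } k\ge1\text{ and }0\le Y\le kI .
\end{equation}
If $Y\ge0$ and $Yx=0$, then changing $X$ from $L$ to $L+Y$ adds just $(Cx+Du)^\top Y(Cx+Du)\ge0$ to the expression in braces in \eqref{min}. Since $L$ is a subsolution, we obtain, for almost every $t$,
\begin{equation}\label{low}
x^\top f(t,Y)x\ge x^\top f(t,0)x\ge0\qquad\text{if }Y\ge0\text{ and }Yx=0 .
\end{equation}

Put $k(t)=(1+|G-L(T)|)\,\me^{c(T-t)}$ and consider the equation
\begin{equation}\label{trunc}
K(t)=G-L(T)+\int_t^T f\bigl(s,[K(s)]_{k(s)}\bigr)\,\md s .
\end{equation}
By the two Lipschitz properties, the map $(s,X)\mapsto f(s,[X]_{k(s)})$ is bounded, and Lipschitz in $X$ on all of $\Sym^d$, uniformly in $s$. It is also measurable in $s$. The Picard--Lindel\"of theorem therefore gives a Lipschitz solution $K\colon[0,T]\to\Sym^d$ of \eqref{trunc}. It remains to show that $0\le K\le kI$, for then $[K]_k=K$ and $P=L+K\ge L$ solves \eqref{ric}.

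\emph{Upper bound.} By \eqref{clip} and \eqref{up},
\[
K(t)\le\Bigl(k(T)+\int_t^T ck(s)\,\md s\Bigr)I=k(t)I .
\]

\emph{Lower bound.} The function $m(t)=\minev(K(t))=\min_{|x|=1}x^\top K(t)x$ is Lipschitz, and $m(T)\ge0$. At almost every $t\in(0,T)$, both $m$ and $K$ are differentiable, $\dot K=-f(t,[K]_k)$, and \eqref{low} holds. Take such a $t$ with $m(t)<0$, and a unit vector $x$ with $K(t)x=m(t)x$. The truncation moves this eigenvalue to zero, so $[K(t)]_{k(t)}\,x=0$. The nonnegative function $s\mapsto x^\top K(s)x-m(s)$ vanishes at $t$, and hence so does its derivative. Thus, by \eqref{low},
\[
\dot m(t)=x^\top\dot K(t)x=-x^\top f\bigl(t,[K(t)]_{k(t)}\bigr)x\le0 .
\]
So $\dot m\le0$ almost everywhere on $\{m<0\}$. If $m(t_0)<0$ for some $t_0$, let $t_1$ be the first zero of $m$ after $t_0$. Then $0=m(t_1)\le m(t_0)<0$, a contradiction. Hence $K\ge0$.
\end{proof}

\begin{remark}
The proof of Proposition~\ref{prop} does not use that $B$ and $D$ are square. It also covers finitely many noise terms $(C_ix+D_iu)\,\md w^i_t$, since the second term in \eqref{min} just becomes a sum over $i$. Theorem~\ref{thm:main} therefore holds in that setting with $C^\top C$, $C^\top D$ and $D^\top D$ replaced by the corresponding sums, and with invertibility of $D$ replaced by $\sum_iD_i^\top D_i>0$. Compare \cite[Theorem~3.7]{Du15}, which allows random data and asks for a uniformly strict inequality on $R$.
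\end{remark}

\section{Examples}

We close with two other choices of subsolution.

\begin{example}
If $R>0$, $Q\ge0$ and $G\ge0$, then $L=0$ is a subsolution, because $F(0)=Q$. So \eqref{ric} has a unique solution, and $P\ge0$. The definite case, which is an input to the proof in \cite{Du13}, is here a consequence.
\end{example}

\begin{example}
Let $\rho>0$, and consider the scalar problem of minimizing
\[
J=\E\,|x(1)|^2-\rho\,\E\int_0^1|u|^2\,\md t
\qquad\text{subject to}\qquad
\md x=u\,\md t+u\,\md w_t .
\]
Its Riccati equation is $\dot P=P^2/(P-\rho)$, with $P>\rho$ and $P(1)=1$. Theorem~\ref{thm:main} applies when $\rho\le\max_\alpha\alpha\me^{-1/(1-\alpha)}\approx0.076$, as computed in \cite[Example~4.3]{Du13}. The function $L(t)=\rho(4\me^t-2)$ satisfies $L\ge2\rho$ and
\[
(L-\rho)\dot L=(L-\rho)(L+2\rho)=L^2+\rho(L-2\rho)\ge L^2 .
\]
It is therefore a subsolution whenever $L(1)\le1$, that is, for $\rho\le(4\me-2)^{-1}\approx0.113$. The exact threshold is about $0.1586$; see \cite[Example~3.2]{CLZ98} and \cite[Example~3.8]{Du15}.
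\end{example}

\end{document}
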